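# On the Price of Boosting with a Restricted Focus of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner in the $k$-Restricted-Focus-of-Attention ($k$-RFA) model sees the label of each example and $k$ attributes of its choice. Birkendorf, Dichterman, Jackson, Klasner and Simon showed that weak learning does not imply strong learning in this model. We ask how much wider the focus must be before accuracy can be improved. Our results are distribution-free and information-theoretic.

If a class $\mathcal F$ of Boolean functions is $k$-RFA learnable to a fixed error below $1/4$, then focus $O(k\log(|\mathcal F|/\epsilon))$ suffices for error $\epsilon$. The constant $1/4$ cannot be raised: there is a class of two functions that is learnable to error $1/4+\delta$ with constant focus, but needs $\Omega(n)$ of the $n$ attributes for any error below $1/4$.

Our main result is that the dependence on $|\mathcal F|$ cannot be removed, however small the initial error. For all fixed $\epsilon\in(0,1/2)$ and $\delta>0$ there are classes of VC dimension 1 for which focus $\lceil1/\epsilon\rceil$ gives error $\epsilon+\delta$, while error below $\epsilon-\delta$ requires focus $\Omega(\log|\mathcal F|/\log\log|\mathcal F|)$. For other classes of VC dimension 1, the same plateau extends from focus $O(\log^2 n)$ to focus $\Omega(\sqrt{n/\log n})$.

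## 1 Introduction

Suppose that an agency wants to predict an outcome from the answers to $n$ yes/no questions, but can put only $k$ questions to each respondent. It has a procedure that finds a rule with 5% error on every population, provided that the true rule belongs to a known class. It now wants 4%. Respondents and computing time are plentiful. How much longer must the questionnaire be?

This is a question about the $k$-RFA model of Ben-David and Dichterman [BDD93]. In the PAC model, boosting converts any advantage over guessing into arbitrarily high accuracy [Sch90, Fre95]. Birkendorf et al. [BDJKS98] proved that this fails when the focus is held fixed. Thresholds of $k$-parities are weakly $k$-RFA learnable, with an advantage inversely proportional to the size of the target, but are not strongly $k$-RFA learnable for $k\le n-2$.

They also showed that a wider focus helps for this class. Each weak hypothesis reads only $k$ attributes, so $t$ rounds of boosting need focus $O(tk)$, independently of $n$. One might hope for such a theorem for every class, at least when the first learner is already accurate. We show that there is none, and we nearly determine what is true instead.

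Write $\mathrm{err}_k(\mathcal F)$ for the best error that can be guaranteed with focus $k$. We first prove that if $\mathrm{err}_k(\mathcal F)\le\alpha<1/4$, then for odd $t$,

$$\mathrm{err}_{tk}(\mathcal F)\le \frac{2(|\mathcal F|-1)}{1+T_t\big(\frac1{2\alpha}-1\big)},$$

where $T_t$ is the Chebyshev polynomial (Theorem 4.2). Nothing is assumed about the form of the weak hypotheses. For any $\alpha>1/4$, in contrast, the focus needed for high accuracy cannot be bounded in terms of $k$ and $|\mathcal F|$ (Theorem 4.3).

We then construct classes whose optimal error stays on a plateau at any prescribed level $\epsilon\in(0,1/2)$.

- In the first construction, the plateau starts at focus $\lceil1/\epsilon\rceil$ and survives multiplying the focus by $\Omega(\log|\mathcal F|/\log\log|\mathcal F|)$ (Theorem 6.2). For fixed error levels, the boosting theorem is therefore optimal up to a factor $\log\log|\mathcal F|$. When the initial error may shrink with the class, it is optimal up to a constant factor (Corollary 6.3).
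- In the second, the plateau starts at focus $O(\log^2n)$ and reaches $\Omega(\sqrt{n/\log n})$ (Theorem 6.5).

All classes consist of total functions on the cube and are obtained by the probabilistic method. The lower bounds allow arbitrary hypotheses and any number of examples. We make no claim about running time for the upper bounds.

The closest earlier work is [BDJKS98], and our lower bounds use its method of equivalent scenarios. Bullins, Hazan and Koren [BHK16] proved limits on the precision of linear prediction from few attributes. Kou, Wang and Meka [KWM27] use moment matching to prove sample lower bounds for margin halfspaces under random erasures. These two papers concern particular learning problems, whereas we relate two levels of accuracy for arbitrary classes. The duality between bounded indistinguishability and polynomials is developed in [BIVW16], and amplification by Chebyshev polynomials is standard. Other borrowed devices are credited where they are used.

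## 2 Definitions

### 2.1 The Learning Model

The instance space is $\{0,1\}^n$, identified with $\{-1,1\}^n$ when convenient. A *scenario* is a pair $\langle f,D\rangle$ of a target $f\in\mathcal F$ and a distribution $D$. In each call to the $k$-RFA oracle, the learner names at most $k$ coordinates. The oracle draws $x$ from $D$ and returns those coordinates together with $f(x)$. The *error* of a Boolean hypothesis $h$ is $D\{h\ne f\}$.

**Definition 2.1** $\mathrm{err}_k(\mathcal F)$ *is the infimum of all $\epsilon$ with the following property. For each confidence level below 1, some $k$-RFA algorithm with a bounded number of oracle calls achieves error at most $\epsilon$, with that confidence, in every scenario.*

Adding irrelevant attributes does not change this quantity.

For a signed measure $\mu$ we write $\mu(p)=\sum_x\mu(x)p(x)$ and $|\mu|=\mu(1)$. We write $\mu\equiv_k\nu$ if $\mu(p)=\nu(p)$ for all polynomials $p$ of degree at most $k$. Equivalently, $\mu$ and $\nu$ have the same marginals on every set of at most $k$ coordinates. This relation is preserved by linear combinations and tensor products.

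Let $D^+$ and $D^-$ be the unnormalized restrictions of $D$ to $f^{-1}(1)$ and $f^{-1}(0)$. Scenarios $\langle f,D\rangle$ and $\langle g,E\rangle$ are *$k$-equivalent* if $D^+\equiv_kE^+$ and $D^-\equiv_kE^-$. In that case every $k$-RFA algorithm has the same output distribution in both.

### 2.2 Codes

Let $B(m,r)=\sum_{i\le r}\binom mi$. Then $B(m,r)\le(m+1)^r$, and $B(m,r)\le(em/r)^r$ for $1\le r\le m$.

An *$(m,r,M,\rho)$-code* consists of $M$ disjoint nonempty subsets of $\{-1,1\}^m$, called *parts*, with two properties. The uniform distribution on each part is $r$-wise uniform. Any two distinct words $c,c'$ in the union of the parts satisfy $|\langle c,c'\rangle|\le\rho m$.

**Lemma 2.2** *An $(m,r,M,\rho)$-code exists whenever $0<\rho<1$ and $\rho^2m>2\ln(32\,M\,B(m,r))$.*

The standard proof is in Appendix A.1.

## 3 Characterizing the Optimal Error

**Lemma 3.1** $\mathrm{err}_k(\mathcal F)\le\epsilon$ *if and only if, for every $k$-equivalence class $\mathcal S$ of scenarios, some hypothesis has error at most $\epsilon$ in all scenarios of $\mathcal S$.*

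**Proof:** Suppose that $\mathrm{err}_k(\mathcal F)\le\epsilon<\epsilon'$. Take a learner with error $\epsilon'$ and failure probability below $2^{-2^n}$. Its output distribution is the same throughout $\mathcal S$, and its most likely output has probability at least $2^{-2^n}$. That hypothesis has error at most $\epsilon'$ throughout $\mathcal S$. As there are finitely many hypotheses, we may let $\epsilon'$ tend to $\epsilon$.

For the converse, fix $\epsilon'>\epsilon$. Call the vector of all $k$-coordinate marginals of $D^+$ and $D^-$ the *profile* of a scenario. We claim that for some $\sigma>0$ and every scenario $S$, the scenarios whose profiles are within $\sigma$ of that of $S$ share a hypothesis of error at most $\epsilon'$.

Otherwise, for each $i$ there are scenarios $S_{h,i}$, one for each hypothesis $h$, whose profiles are within $2/i$ of each other and such that $h$ has error above $\epsilon'$ in $S_{h,i}$. By compactness, all these sequences converge along a common subsequence. The limits are $k$-equivalent, and each $h$ has error at least $\epsilon'$ in one of them. This is a contradiction.

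The learner estimates the profile to within $\sigma/2$, chooses any scenario within $\sigma/2$ of the estimate, and outputs the shared hypothesis. □

## 4 Boosting and the Threshold 1/4

### 4.1 Errors below 1/4

We first turn the weak learner into a pair of polynomials for each pair of targets.

**Lemma 4.1** *Let $\mathrm{err}_k(\mathcal F)\le\alpha$ with $\alpha>0$, and put $A=\frac1{2\alpha}-1$. For all $f,g\in\mathcal F$ there are polynomials $p=p_{fg}$ and $q=q_{fg}$ of degree at most $k$ such that*

1. *$p\ge-1$ where $f=1$, and $p\le1$ where $g=1$;*
2. *$q\ge-1$ where $g=0$, and $q\le1$ where $f=0$;*
3. *$p+q\ge2A$ where $f=1$ and $g=0$.*

**Proof:** Consider nonnegative measures $\zeta,u,u'$, with $\zeta$ supported on $\{f=1,g=0\}$. Label $D=\zeta+u$ by $f$, and label $E=\zeta+u'$ by $g$. Suppose that

$$D^+\equiv_kE^+\quad\text{and}\quad D^-\equiv_kE^-.\tag{1}$$

Then $|D|=|E|$. By Lemma 3.1 and scaling, some hypothesis errs on mass at most $\alpha|D|$ under each of them. At every point in the support of $\zeta$ it errs under one of the two labelings. Hence

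$$(2-1/\alpha)|\zeta|+|u|+|u'|=|D|+|E|-|\zeta|/\alpha\ge0 .$$

This linear functional of $(\zeta,u,u')$ is thus nonnegative on the intersection of the nonnegative orthant with the subspace (1). By Farkas' lemma, all its coefficients become nonnegative after adding a suitable functional that vanishes on that subspace. Every such functional has the form

$$D^+(p)-E^+(p)+E^-(q)-D^-(q),\qquad \deg p,\deg q\le k.$$

The coefficients of $u$ and $u'$ give statements 1 and 2. Those of $\zeta$ give statement 3. □

**Theorem 4.2** *Let $\mathrm{err}_k(\mathcal F)\le\alpha$ with $0<\alpha<1/4$, and put $A=\frac1{2\alpha}-1>1$. For every odd $t$,*

$$\mathrm{err}_{tk}(\mathcal F)\le\frac{2(|\mathcal F|-1)}{1+T_t(A)}\le4|\mathcal F|\,e^{-t\,\mathrm{arcosh}A}.$$

**Proof:** Fix a $tk$-equivalence class $\mathcal S$. Let $\mathcal G$ be the set of targets occurring in it, and let $\pi$ be the common probability of label 1.

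Since $t$ is odd, $T_t\ge-1$ on $[-1,\infty)$ and $T_t\le1$ on $(-\infty,1]$. Also $T_t\ge T_t(A)$ on $[A,\infty)$. For $\langle f,D\rangle,\langle g,E\rangle\in\mathcal S$, Lemma 4.1 therefore gives

$$(1+T_t(A))\,D^+\{p_{fg}\ge A\}\le D^+(1+T_t\circ p_{fg})=E^+(1+T_t\circ p_{fg})\le2\pi,\tag{2}$$

$$(1+T_t(A))\,E^-\{q_{fg}\ge A\}\le E^-(1+T_t\circ q_{fg})=D^-(1+T_t\circ q_{fg})\le2(1-\pi).\tag{3}$$

Set $h(x)=1$ if and only if some $f\in\mathcal G$ has $f(x)=1$ and satisfies $p_{fg}(x)<A$ for every $g\in\mathcal G$ with $g(x)=0$.

Let $f^*$ be the true target. If $f^*(x)=1$ and $h(x)=0$, then $p_{f^*g}(x)\ge A$ for some $g\ne f^*$ in $\mathcal G$. If $f^*(x)=0$ and $h(x)=1$, then some $f\in\mathcal G$ has $f(x)=1$ and $p_{ff^*}(x)<A$, and so $q_{ff^*}(x)>A$.

Summing (2) and (3) over the other targets bounds the error of $h$ as claimed. Now apply Lemma 3.1. The last inequality follows from $T_t(A)=\cosh(t\,\mathrm{arcosh}A)$. □

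For $\alpha=1/4-\gamma$, error $\epsilon$ is thus reached with focus $O(k\gamma^{-1/2}\log(|\mathcal F|/\epsilon))$. For $\alpha\le1/8$ it is reached with focus

$$O\!\left(k+k\,\frac{\log(|\mathcal F|/\epsilon)}{\log(1/\alpha)}\right).\tag{4}$$

### 4.2 Errors above 1/4

**Theorem 4.3** *For every $0<\delta<1/4$ there is a $k=O(\log(1/\delta))$ with the following property. For every $K$, some class of two functions on $O_\delta(K)$ attributes has $\mathrm{err}_k\le1/4+\delta$ and $\mathrm{err}_K\ge1/4$.*

**Proof:** Put $\tau=\delta^2/8$ and $\rho=\delta\tau/4$, and let $k$ be least with $(3/4)^k\le\tau$. By Lemma 2.2 there is an $(n,K,3,\rho)$-code with $n=O_\delta(K)$. Let $C_0,C_1,C_2$ be its parts, with uniform distributions $U_0,U_1,U_2$. Let $f$ be the indicator of $C_0\cup C_1$, and $g$ the indicator of $C_1$.

The scenarios $\langle f,\frac12(U_0+U_2)\rangle$ and $\langle g,\frac12(U_1+U_0)\rangle$ are $K$-equivalent. They label $C_0$ oppositely, so the two errors of any hypothesis add up to at least $1/2$. This proves the lower bound.

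Now fix a $k$-equivalence class. If $g$ does not occur in it, output $f$. Otherwise, let $\mu$ and $\nu$ be the positive and negative parts of one of its scenarios with target $g$, and let $\pi=|\mu|$. The set $H=\{c:\mu(c)>\tau\}\subseteq C_1$ has at most $1/\tau$ elements. Let $\mu'$ be the restriction of $\mu$ to the complement of $H$.

Distinct code words agree in at most $3/4$ of the coordinates. For a uniformly random tuple $I\in[n]^k$, it follows that

$$\mathbf E_I\sum_y\mu'\{x_I=y\}^2\le\tau+(3/4)^k\le\delta^2/4 .$$

Fix $I$ such that every pattern $y$ has $\mu'$-mass at most $\delta/2$. Order the patterns of positive $\mu'$-mass by increasing ratio of $\nu$-mass to $\mu'$-mass. Take the longest initial segment whose $\mu'$-mass is at most $\pi|\mu'|$, and let $Y$ be the set of instances whose pattern is in this segment. Then

$$\nu(Y)\le\pi(1-\pi)\le1/4,\qquad \mu'(Y^c)\le(1-\pi)|\mu'|+\delta/2\le1/4+\delta/2 .$$

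Let $h$ be the indicator of $C_1\cup(C_0\cap Y)$. In any scenario of the class with target $g$, its error is at most $\nu(Y)$, because $Y$ depends on $k$ coordinates.

In a scenario $\langle f,D\rangle$ of the class, integrating the linear function $\langle c,x\rangle/n$ gives $|D^+(c)-\mu(c)|\le2\rho$ for each $c\in H$. So the error is at most

$$D^+(Y^c)-D^+(H\cap Y^c)\le\mu'(Y^c)+2\rho/\tau\le1/4+\delta .\qquad\square$$

## 5 A General Tool for Constructing Plateaus

Theorem 4.2 shows that a long plateau below $1/4$ requires many targets. In our construction, target $v$ differs from a common base function on a private region, where it alone is positive.

The two labels play different roles. Positive examples confine the target to a short list, unless its region carries only about an $\eta$ fraction of the positive mass or less. Negative examples then discard the harmful members of the list. At fraction $\eta$, positive examples can conceal $v$ entirely. Negative examples can then be spread so thinly over all the other regions that they conceal it too.

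The first ingredient describes the positive examples.

**Definition 5.1** *An $(\eta,\delta,k,K,L)$-screen on a cube $X$ is a family $(N_v,\mu_v)_{v\in V}$ of subsets of $X$ and distributions on $X$ such that*

1. *$\mu_u\equiv_K\mu_v$ and $\mu_v(N_v)\ge\eta$ for all $u,v\in V$;*
2. *for every distribution $\mu$ on $X$, all but at most $L$ indices $v$ have a* test*. A test is a polynomial $\ell$ of degree at most $k$ with $\ell\ge0$ on $X$, $\ell\ge1$ on $N_v$, and $\mu(\ell)\le\eta+\delta$.*

The second ingredient is a *cell* of attributes that stores one sign. A low-degree polynomial reads the sign, but a small admixture of outliers hides it completely. Outliers will be allowed only among the positive examples.

**Lemma 5.2** *For integers $a,K\ge1$ and $0<\xi<1$, there is a cube of dimension $O(aK\log(2aK/\xi))$ with a polynomial $z$ of degree at most $a$ and distributions $\gamma^\sigma,\tilde\gamma^\sigma$, for $\sigma=\pm1$, such that*

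1. *$z=\sigma$ on the support of $\gamma^\sigma$, and $\gamma^{+1}\equiv_{a-1}\gamma^{-1}$;*
2. *$\tilde\gamma^{+1}\equiv_K\tilde\gamma^{-1}$, and $\tilde\gamma^\sigma\ge(1-\xi)\gamma^\sigma$ pointwise;*
3. *at each point in the support of $\tilde\gamma^\sigma$, either $z=\sigma$ or $|z|>1$.*

The proof is in Appendix A.2. We now combine the two ingredients.

**Lemma 5.3** *Let $0<\epsilon<1/2$, $\eta=\epsilon/(1-\epsilon)$ and $0<\delta<1$. Let $a,b\ge1$ be integers with $ab\le k$, and put $r=\lfloor K/a\rfloor$. Suppose that there are an $(\eta,\delta,k,K,L)$-screen on $s$ attributes with index set $V$, and an $(m,2r,|V|+1,\rho)$-code, such that*

$$L\rho^b\le\delta\quad\text{and}\quad|V|\ge2B(m,r)/\delta.\tag{5}$$

*Then there is a class $\mathcal F$ of $|V|$ functions, of VC dimension 1, on $s+O(maK\log(2maK/\delta))$ attributes, with*

$$\mathrm{err}_k(\mathcal F)\le\epsilon+3\delta\quad\text{and}\quad\mathrm{err}_K(\mathcal F)\ge\epsilon-\delta .$$

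**Proof:** An instance is a pair $(x,y)$. Here $x$ lies in the cube of the screen, and $y$ consists of $m$ cells with $\xi=\delta/m$. Let $z(y)\in\mathbf R^m$ list the values of the cells.

Let $C_0$ be one part of the code, and choose one word $c_v$, $v\in V$, from each of the other parts. Define

$$Z=\{(x,y):z(y)\in C_0\},\qquad R_v=\{(x,y):x\in N_v,\ z(y)=c_v\}.$$

These sets are nonempty and disjoint. Let $f_v$ be 0 on $Z\cup\bigcup_{u\ne v}R_u$ and 1 elsewhere, and let $\mathcal F=\{f_v:v\in V\}$.

The targets differ only on the regions $R_v$. Two points in one region always get the same label, and points in different regions are never both positive. Thus the VC dimension is 1.

*The upper bound.* The polynomial $q_u=(\langle c_u,z(y)\rangle/m)^b$ has degree at most $k$. It equals 1 on $R_u$, and has absolute value at most $\rho^b$ on $Z$ and on the other regions. In every scenario, therefore,

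$$|D^-(q_u)-D^-(R_u)|\le\rho^b.\tag{6}$$

Fix a $k$-equivalence class. It determines $\pi=|D^+|$ and all the numbers $D^-(q_u)$. If $\pi=0$ or $\pi\ge1-\epsilon$, a constant hypothesis suffices.

Otherwise, take any scenario of the class and let $\mu$ be the $x$-marginal of $D^+/\pi$. Let $W$ be the set of indices $u$ that have no test for $\mu$ and satisfy $D^-(q_u)\le\rho^b$. Then $|W|\le L$. Let $h$ be 0 on $Z\cup\bigcup_{u\notin W}R_u$ and 1 elsewhere.

Consider any scenario $\langle f_v,D\rangle$ of the class. By (6), false positives have mass at most $2L\rho^b\le2\delta$. False negatives lie in $R_v$ and occur only if $v\notin W$. Since $D^-(R_v)=0$, (6) shows that $v$ must then have a test $\ell$. Hence

$$D^+(R_v)\le D^+(\ell)=\pi\mu(\ell)\le(1-\epsilon)(\eta+\delta)\le\epsilon+\delta .$$

*The lower bound.* For $c\in\{-1,1\}^m$, put $\gamma^c=\bigotimes_i\gamma^{c_i}$ and $\tilde\gamma^c=\bigotimes_i\tilde\gamma^{c_i}$. For a signed measure $\omega$ on $\{-1,1\}^m$, put $\gamma^\omega=\sum_c\omega(c)\gamma^c$.

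A set of $K$ attributes meets at most $r$ cells in $a$ or more attributes. Its marginal under $\gamma^c$ therefore depends on at most $r$ coordinates of $c$. Consequently,

$$\omega\equiv_r\omega'\quad\Longrightarrow\quad\gamma^\omega\equiv_K\gamma^{\omega'}.\tag{7}$$

Let $U$ be uniform on $C_0$, let $B=B(m,r)$, and write $\chi_S(c)=\prod_{i\in S}c_i$. Define

$$\omega_v(c)=U(c)\sum_{|S|\le r}\chi_S(c_v)\chi_S(c).$$

Because $U$ is $2r$-wise uniform, $\omega_v(\chi_S)=\chi_S(c_v)$ for $|S|\le r$. So (7) gives $\gamma^{\omega_v}\equiv_K\gamma^{c_v}$. Also $\omega_v\ge-BU$ pointwise.

Let $\nu_v=\eta\,\mu_v(\cdot\mid N_v)$, so that $\nu_v\le\mu_v$ and $|\nu_v|=\eta$. Define

$$D_v^+=(1-\epsilon)\,\mu_v\otimes\tilde\gamma^{c_v},$$

$$D_v^-=\frac{\epsilon}{\eta|V|+B}\Big(\sum_{u\ne v}\nu_u\otimes\gamma^{c_u}+\nu_v\otimes\gamma^{\omega_v}+B\,\mu_v\otimes\gamma^U\Big).$$

The last two terms in the parentheses add up to a nonnegative measure on $Z$. Thus $D_v^-$ is nonnegative, has mass $\epsilon$, and is supported on $f_v^{-1}(0)$. On the support of $D_v^+$, the vector $z(y)$ either equals $c_v$ or is not a sign vector, so $f_v=1$ there. Hence $\langle f_v,D_v^++D_v^-\rangle$ is a scenario with these positive and negative parts.

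All these scenarios are $K$-equivalent. For the positive parts, this follows from Definition 5.1 and Lemma 5.2. For the negative parts, fix any $v_0\in V$. The expression in parentheses is $\equiv_K$ to $\sum_{u\in V}\nu_u\otimes\gamma^{c_u}+B\,\mu_{v_0}\otimes\gamma^U$, which does not depend on $v$.

Finally, let $h$ be any hypothesis. Put $h_u=(\nu_u\otimes\gamma^{c_u})\{h=1\}/\eta\in[0,1]$, and let $\bar h$ be the average of the $h_u$. We have $\tilde\gamma^{c_v}\ge(1-\delta)\gamma^{c_v}$ and $(1-\epsilon)\eta=\epsilon$. So the error of $h$, averaged over $v$, is at least

$$\epsilon(1-\delta)(1-\bar h)+\epsilon\,\frac{\eta(|V|-1)}{\eta|V|+B}\,\bar h .$$

The coefficient of $1-\bar h$ is at least $\epsilon-\delta$. Since $\epsilon\le\eta\le B$, the coefficient of $\bar h$ is at least $\epsilon-2B/|V|\ge\epsilon-\delta$. Lemma 3.1 completes the proof. □

The averaging argument also shows that every $K$-RFA learner has *expected* error at least $\epsilon-\delta$ in one of these scenarios.

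## 6 Plateaus at Every Error Level

### 6.1 Results for a Constant Focus

**Lemma 6.1** *Let $0<\delta\le\eta<1$, and let $k\ge1/\eta$, $K\ge1$ and $J\ge2$ be integers. There is an $(\eta,\delta,k,K,L)$-screen on $J$ attributes with $|V|=J$ and $L=O(\delta^{-3}K\log(J/\delta))$.*

**Proof:** Put $\beta=\delta/6$, and let $q$ be the least power of two with $q\ge\max\{J,1/\beta\}$. Choose subsets $V,Y$ of the field $\mathbf F_q$ with $|V|=J$ and $|Y|=\lceil\eta q\rceil$. Put $L=\lceil\beta^{-3}K\ln(4q)\rceil$.

The attributes are indexed by $V$. Choose independent uniform shifts $\sigma_{vu}\in\mathbf F_q$ for $v,u\in V$. To sample from $\mu_v$, draw a uniform polynomial $P$ of degree less than $K$ over $\mathbf F_q$, and set $x_u=1$ exactly when $P(u)+\sigma_{vu}\in Y$. Let $N_v$ consist of the points in the support of $\mu_v$ with $x_v=1$.

Under every $\mu_v$, the attributes are $K$-wise independent with mean $|Y|/q\in[\eta,\eta+\beta]$. This gives the first property of a screen.

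For $W\subseteq V$ of size $L$, let $\theta_W(x)=L^{-1}\sum_{u\in W}x_u$. Call $v$ *regular for $W$* if $\theta_W\le\eta+2\beta$ on the whole support of $\mu_v$. By Hoeffding's inequality and a union bound over $P$, the probability over the shifts that $v$ is irregular is at most $q^Ke^{-2\beta^2L}\le e^{-\beta^2L}$. For fixed $W$, these events are independent for different $v$. So the probability that some $W$ has more than $\beta L$ irregular members is at most

$$J^L\,2^L\,e^{-\beta^3L^2}<1 .$$

Fix shifts for which this does not happen.

Define

$$w(\theta)=\Big(1-\frac{\theta/\eta-1}{k-1}\Big)^{k-1}.$$

The base is nonnegative on $[0,1]$ because $k\ge1/\eta$. On that interval, the AM–GM inequality gives $\theta w(\theta)\le\eta$, and Bernoulli's inequality gives $w(\theta)\ge2-\theta/\eta$.

For $v\in W$, the polynomial

$$\ell_v=\frac{x_v\,w(\theta_W)}{1-2\beta/\eta}$$

is nonnegative and has degree at most $k$. If $v$ is regular, then $\ell_v\ge1$ on $N_v$. Moreover, $\sum_{v\in W}\ell_v\le L\eta/(1-2\beta/\eta)$ on the whole cube. For any distribution $\mu$, some regular $v\in W$ therefore satisfies

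$$\mu(\ell_v)\le\frac{\eta}{(1-\beta)(1-2\beta/\eta)}\le\frac{\eta}{1-3\beta/\eta}\le\eta+6\beta=\eta+\delta .$$

Every set of $L$ indices thus contains one that has a test. □

**Theorem 6.2** *Let $0<\delta\le\epsilon<1/2$, let $k=\lceil1/\epsilon\rceil$, and let $r\ge1$ be an integer. There is a class $\mathcal F$ of VC dimension 1 on $n$ attributes such that*

$$\mathrm{err}_k(\mathcal F)\le\epsilon+\delta,\qquad\mathrm{err}_{rk}(\mathcal F)\ge\epsilon-\delta,$$

*and both $\log|\mathcal F|$ and $\log n$ are $\Theta(r\log(r/\delta))$. The implied constants are absolute.*

**Proof:** By rescaling $\delta$, it is enough to obtain the upper bound $\epsilon+3\delta$. Put $\eta=\epsilon/(1-\epsilon)$, $K=rk$ and $G=r/\delta\ge2$. Note that $K\le2G$. For a large absolute constant $C$, let

$$J=\lceil G^{Cr}\rceil,\qquad m=\lceil C^4G^{16}\rceil .$$

In the following estimates the implied constants do not depend on $C$. Lemma 6.1 gives a screen with $L=O(CG^6)$. Put $\rho=\delta/L$. Then $\rho^2m=\Omega(C^2G^2)$, while

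$$2\ln\big(32(J+1)B(m,2r)\big)=O(CG^2).$$

For large $C$, Lemma 2.2 therefore supplies an $(m,2r,J+1,\rho)$-code. Also $2B(m,r)/\delta\le2G(m+1)^r\le J$ for large $C$.

Thus Lemma 5.3 applies with $a=k$ and $b=1$. It gives $|\mathcal F|=J$ and, now that $C$ is fixed, $J\le n\le J+G^{O(1)}$. □

**Corollary 6.3**

1. *For fixed $0<\delta<\epsilon<1/2$, there are arbitrarily large classes with $\mathrm{err}_{\lceil1/\epsilon\rceil}\le\epsilon+\delta$ for which error below $\epsilon-\delta$ requires focus $\Omega(\log|\mathcal F|/\log\log|\mathcal F|)$.*
2. *For every integer $r\ge1$ and every $0<\alpha\le\min\{1/8,1/r\}$, there are $k$ and $\mathcal F$ with $\mathrm{err}_k(\mathcal F)\le\alpha$ and $\log|\mathcal F|=\Theta(r\log(1/\alpha))$, for which the least focus giving error $\alpha/4$ is*
$$\Theta\!\left(k\,\frac{\log|\mathcal F|}{\log(1/\alpha)}\right).$$

**Proof:** For the first statement, let $r$ grow in Theorem 6.2. For the second, take $\epsilon=2\alpha/3$ and $\delta=\alpha/3$. Then $\log(r/\delta)=\Theta(\log(1/\alpha))$. Focus $rk$ leaves error at least $\alpha/3$, and (4) shows that focus $O(rk)$ gives error $\alpha/4$. □

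### 6.2 Results for a Polylogarithmic Focus

The screen above spends one attribute on each target. A plateau of polynomial length below $1/4$ needs far more targets than attributes. The next screen replaces the attribute $x_v$ by a random polynomial of low degree.

**Lemma 6.4** *Fix $\eta,\delta\in(0,1)$ and an integer $C\ge1$. For all large $K$ there is an $(\eta,\delta,k,K,L)$-screen on $O(K)$ attributes with $|V|=2^{CK}$, $k=O(\log^2K)$ and $L=K^{O(1)}$.*

The proof is in Appendix A.3.

**Theorem 6.5** *Fix $0<\delta<\epsilon<1/2$. For all large $n$ there is a class $\mathcal F$ of VC dimension 1 on $n$ attributes such that*

$$\mathrm{err}_k(\mathcal F)\le\epsilon+\delta\ \text{ for some }k=O(\log^2n),\qquad \mathrm{err}_K(\mathcal F)\ge\epsilon-\delta\ \text{ for some }K=\Omega\big(\sqrt{n/\log n}\big).$$

*The implied constants depend only on $\epsilon$ and $\delta$.*

**Proof:** Again it is enough to obtain $\epsilon+3\delta$. Put $J=2^{CK}$ and $m=16CK$. Then $B(m,2K)\le(8eC)^{2K}$ and $B(m,K)\le(16eC)^K$. For a large constant $C$ and all large $K$, it follows that

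$$m/4>2\ln\big(32(J+1)B(m,2K)\big)\quad\text{and}\quad J\ge2B(m,K)/\delta .$$

In particular, an $(m,2K,J+1,1/2)$-code exists.

Take the screen of Lemma 6.4 with $\eta=\epsilon/(1-\epsilon)$. Apply Lemma 5.3 with $a=1$ and $b=\lceil\log_2(L/\delta)\rceil=O(\log K)$, increasing $k$ to $b$ if necessary. The resulting class has $O(K^2\log K)$ attributes. Choose $K=\Theta(\sqrt{n/\log n})$ so that this number is at most $n$, and add irrelevant attributes. □

## 7 Further Research

For fixed error levels below $1/4$, the worst-case factor by which boosting must widen the focus lies between the orders $\log|\mathcal F|/\log\log|\mathcal F|$ and $\log|\mathcal F|$. We have not closed this gap. The loss comes from the list size $L$, which is polynomial in $K$ in Lemma 6.1.

Above $1/4$, Theorem 4.3 gives a plateau of linear length that starts at constant focus. We do not know whether such plateaus exist below $1/4$. In Theorem 6.5 the screen already has $O(K)$ attributes. The quadratic cost comes from hiding $\Theta(K)$ signs in separate cells, so a way of hiding them jointly could lengthen the plateau.

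Finally, the hypothesis in Theorem 4.2 compares all pairs of surviving targets. It would be interesting to find natural classes for which these comparisons can be made efficiently.

## References

[BDD93] S. Ben-David and E. Dichterman. Learning with restricted focus of attention. In *Proceedings of the 6th Annual Conference on Computational Learning Theory*, pages 287–296, 1993.

[BDJKS98] A. Birkendorf, E. Dichterman, J. Jackson, N. Klasner, and H. U. Simon. On restricted-focus-of-attention learnability of Boolean functions. *Machine Learning*, 30:89–123, 1998. Preliminary version in COLT 1996.

[BHK16] B. Bullins, E. Hazan, and T. Koren. The limits of learning with missing data. In *Advances in Neural Information Processing Systems 29*, 2016.

[BIVW16] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

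[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

[IM98] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *STOC*, 1998.

[KWM27] Y. Kou, Y. Wang, and R. Meka. Learning with erasures. arXiv:2612.39885, 2027.

[Lub07] D. S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surveys in Approximation Theory*, 3:1–105, 2007.

[Sch90] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.

[She13] A. A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 33:73–96, 2013.

[Spa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

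## Appendix

## A Deferred Proofs

### A.1 Proof of Lemma 2.2

Put $B=B(m,r)$, $d_0=\lceil\log_2(2B)\rceil$ and $d_1=\lceil\log_2M\rceil$. Choose a uniformly random matrix over $\mathbf F_2$ with $d_0+d_1$ rows and $m$ columns, and read binary vectors as sign vectors.

The probability that some nonempty set of at most $r$ columns sums to zero in the first $d_0$ rows is at most $B2^{-d_0}\le1/2$. There are fewer than $8BM$ nontrivial combinations of rows, and each is uniformly distributed. By Hoeffding's inequality, the probability that one of them has coordinate average outside $[-\rho,\rho]$ is at most $16BMe^{-\rho^2m/2}<1/2$.

Fix a matrix that avoids both events. Its rows are independent because $\rho<1$. The span of the first $d_0$ rows is $r$-wise uniform, and any $M$ of its cosets in the row space form the required code. □

### A.2 Proof of Lemma 5.2

The proof combines two known devices. One stores a carry in unary and symmetrizes over it, as in Sherstov's construction of hard halfspaces [She13]. The other interpolates at quadratically spaced nodes, as in Špalek's dual polynomial for OR [Spa08], which is also used in [KWM27].

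First let $a=1$. Put $\Lambda=\lceil6/\xi\rceil$, and let $Q$ be the least power of two above $\Lambda K^2$. The cell consists of the binary digits of $K+1$ integers $s_0,\dots,s_K\in[0,Q)$, followed by $K$ bits $y_1,\dots,y_K$. Define the linear form

$$t=\sum_is_i-Q\sum_iy_i .$$

For an integer $\tau\in[0,Q)$, define a distribution $\Gamma_\tau$ as follows. Draw the $s_i$ uniformly subject to $\sum s_i\equiv\tau\pmod Q$. Then draw $y$ uniformly among the strings of weight $w=(\sum s_i-\tau)/Q$, which is an integer in $[0,K]$. On the support of $\Gamma_\tau$ we have $t=\tau$.

We claim that the expectation under $\Gamma_\tau$ of any multilinear monomial of degree at most $K$ is a polynomial in $\tau$ of degree at most $K$. Given the $s_i$, a product of $j$ distinct bits of $y$ has expectation $\binom wj/\binom Kj$. Averaging over $y$ thus leaves a polynomial of total degree at most $K$ in $\tau$ and the digits of the $s_i$. Each of its monomials involves at most $K$ of the $s_i$. These are independent and uniform whatever $\tau$ is, which proves the claim.

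Lagrange interpolation at the nodes $\Lambda j^2$, $0\le j\le K$, now gives

$$\Gamma_1\equiv_K\sum_{j=0}^K\lambda_j\Gamma_{\Lambda j^2}.\tag{8}$$

Here $\lambda_0=\prod_{i=1}^K(1-1/(\Lambda i^2))\ge1-2/\Lambda$, and for $j\ge1$,

$$|\lambda_j|\le\frac1{\Lambda j^2}\prod_{\substack{1\le i\le K\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2}{\Lambda j^2}\cdot\frac{(K!)^2}{(K-j)!\,(K+j)!}\le\frac2{\Lambda j^2}.$$

Move the negative terms of (8) to the left, and divide both sides by their common mass, which is at most $1+4/\Lambda$. Let $\tilde\gamma^{-1}$ be the resulting left side and $\tilde\gamma^{+1}$ the right side. Put $\gamma^{-1}=\Gamma_1$, $\gamma^{+1}=\Gamma_0$ and $z=1-2t$.

The weight of $\gamma^\sigma$ in $\tilde\gamma^\sigma$ is at least $(1-2/\Lambda)/(1+4/\Lambda)\ge1-\xi$. All other components have $t\ge\Lambda$, and so $|z|>1$. This proves the case $a=1$.

For general $a$, take $a$ such cells with parameter $\xi/a$, and let $z$ be the product of their values. To sample from $\gamma^\sigma$ or $\tilde\gamma^\sigma$, draw $a$ uniform signs with product $\sigma$. Then fill the cells independently from the corresponding distributions.

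A set of fewer than $a$ attributes misses one cell, and the signs of the other cells are uniform. This gives statement 1. Statements 2 and 3 follow from their one-cell versions. □

### A.3 Proof of Lemma 6.4

We use two classical facts.

- *Gaussian concentration* [BLM13, Chapter 5]. A $\Lambda$-Lipschitz function of independent standard normal variables exceeds its mean by more than $\lambda$ with probability at most $e^{-\lambda^2/(2\Lambda^2)}$.
- *Weighted approximation* (see [Lub07]). For every continuous, compactly supported $\varphi$ on $\mathbf R$ and every $\sigma>0$, there is a polynomial $R$ with $|R(t)-\varphi(t)|\le\sigma e^{t^2/8}$ for all real $t$.

**Univariate functions.** Put $\beta=\delta/14$, and let $g$ be standard normal. Choose a compact interval $\Delta$ with $\eta<\Pr[g\in\Delta]<\eta+\beta$. Choose a Lipschitz function $\psi$ with $0\le\psi\le\mathbf 1_\Delta$ and $\mathbf E\psi(g)>\eta$.

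Also choose a continuous, compactly supported $\varphi\ge\mathbf 1_\Delta$ with $\mathbf E\varphi(g)^2<\eta+\beta$. Since $\mathbf Ee^{g^2/4}<\infty$, its weighted polynomial approximations converge to it both uniformly on $\Delta$ and in Gaussian $L^2$. Rescaling and squaring one of them gives a polynomial $Q$ with

$$Q\ge0\text{ on }\mathbf R,\qquad Q\ge1\text{ on }\Delta,\qquad\mathbf EQ(g)\le\eta+2\beta .$$

None of these choices depends on $K$.

**Parameters.** By Lemma 2.2 there is an $(s,K,|V|,1/2)$-code with $s=\Theta(K)$. Call its parts $C_v$, and let $\mu_v$ be uniform on $C_v$. Then $|V|\le2^s$ and $|C_v|\ge2^K$, and $\mu_u\equiv_K\mu_v$ for all $u,v$.

Let $\tilde Q$ be $Q$ with its argument clipped to $[-s,s]$. For large $K$ we have $\mathbf E\tilde Q(g)\le\eta+3\beta$. Let $H=s^{O(1)}$, with $H\ge1$, bound the values and the Lipschitz constants of $\tilde Q$ and $\psi$. Define in turn

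$$\tau=\frac{\beta^2}{8H^2s^2},\qquad L_0=\lceil1/\tau\rceil,\qquad p=\lceil\log_2(H/\beta)\rceil,\qquad L_1=\Big\lceil\frac{8p}{\tau\beta}\Big\rceil .$$

Let $j$ be least with $L_1^2(3/4)^j\le1$, and put $d=\lceil4j\ln(2/\tau)\rceil$. Then $L_0,L_1=K^{O(1)}$, while $p,j=O(\log K)$ and $d=O(\log^2K)$.

**Random polynomials.** For independent standard normal variables $g_{v,I,y}$, put

$$P_v(x)=s^{-d/2}\sum_{I\in[s]^d}g_{v,I,x_I},\qquad N_v=\{x\in C_v:P_v(x)\in\Delta\}.$$

Each $P_v$ is a polynomial of degree at most $d$ on $\{-1,1\}^s$. Its values are standard normal, with covariance $\kappa(x,x')=(1-\mathrm{dist}(x,x'))^d\ge0$, where dist is relative Hamming distance. Define the *energy* of a nonnegative measure $\nu$ as $\sum_{x,x'}\nu(x)\nu(x')\kappa(x,x')$.

Suppose that $\nu$ has energy at most $4\tau$. Write $P_v(x)=\langle g_v,\phi(x)\rangle$, so that $\langle\phi(x),\phi(x')\rangle=\kappa(x,x')$. Since $\kappa\ge0$, every signed sum $\sum_x\pm\nu(x)\phi(x)$ has norm at most $2\sqrt\tau$. Hence $\sum_x\nu(x)|\langle u,\phi(x)\rangle|\le2\sqrt\tau\,\|u\|$ for every vector $u$.

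It follows that $\nu(\tilde Q\circ P_v)$ and $\nu(\psi\circ P_v)$ are $2H\sqrt\tau$-Lipschitz functions of $g_v$. Each deviates from its mean by more than $\lambda$, in a given direction, with probability at most

$$e^{-\lambda^2s^2/\beta^2}.\tag{9}$$

We claim that the following hold with probability tending to 1 as $K$ grows.

(a) $|P_v(x)|\le s$ for all $v$ and $x$.

(b) $\mu_v(N_v)\ge\eta$ for all $v$.

(c) For every nonnegative $\nu$ of mass at most 1 and energy at most $\tau$, fewer than $L_0$ indices $v$ have $\nu(\tilde Q\circ P_v)>\eta+5\beta$.

Statement (a) fails with probability at most $2\cdot4^se^{-s^2/2}$.

For (b), the energy of $\mu_v$ is at most $2^{-K}+(3/4)^d\le\tau$, and $\mu_v(N_v)\ge\mu_v(\psi\circ P_v)$. Apply (9) with the constant $\lambda=\mathbf E\psi(g)-\eta$, and take a union bound over $v$.

For (c), let $\mathcal N$ be the set of measures of energy at most $4\tau$ that are sums of at most $L_0$ point masses of weight $1/L_0$. Then $|\mathcal N|\le(2^s+1)^{L_0}$. For fixed $\hat\nu\in\mathcal N$, the events $\hat\nu(\tilde Q\circ P_v)>\eta+4\beta$ are independent over $v$. By (9), each has probability at most $e^{-s^2}$. So the probability that $L_0$ of them occur for some $\hat\nu$ is at most

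$$\big((2^s+1)\,2^s\,e^{-s^2}\big)^{L_0}=o(1).$$

Assume that this does not happen, and let $\nu$ be as in (c). Form $\hat\nu$ from $L_0$ independent trials. Each trial adds mass $1/L_0$ at $x$ with probability $\nu(x)$, and adds nothing with probability $1-|\nu|$.

The expected energy of $\hat\nu$ is at most $\tau+1/L_0\le2\tau$, so $\hat\nu\in\mathcal N$ with probability at least $1/2$. By Hoeffding's inequality, $\hat\nu(\tilde Q\circ P_v)\ge\nu(\tilde Q\circ P_v)-\beta$ for all $v$, except with probability at most $2^se^{-2L_0\beta^2/H^2}<1/2$. Some outcome has both properties, and (c) follows.

Fix polynomials that satisfy (a)–(c). By (b), the first property of a screen holds. By (a), $Q\circ P_v=\tilde Q\circ P_v\le H$ on the cube.

**Tests.** Let $\mu$ be any distribution on the cube. It need not have small energy, so we suppress its concentrated part with a low-degree weight. The weight is built by sampling coordinates, as in locality-sensitive hashing [IM98].

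For $I\in[s]^j$, call $x$ *$I$-heavy* if $\mu\{x':x'_I=x_I\}\ge\tau/4$. Put

$$u(x)=\Pr_I[x\text{ is }I\text{-heavy}],\qquad w=(1-u)^p .$$

Then $w$ is a polynomial of degree at most $jp$ with values in $[0,1]$.

Call $x$ *crowded* if the ball of relative radius $1/(4j)$ about $x$ has $\mu$-mass at least $\tau/2$. Each point of this ball differs from $x$ on a random $I$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the ball's mass agrees with $x$ on $I$. So a crowded $x$ has $u(x)\ge1/2$ and $w(x)\le\beta/H$.

The restriction $\nu$ of $\mu$ to the uncrowded points has energy at most $\tau/2+(1-1/(4j))^d\le\tau$. By (c), all but at most $L_0$ indices satisfy

$$\mu\big(w\cdot(Q\circ P_v)\big)\le\nu(Q\circ P_v)+\beta\le\eta+6\beta .$$

Next we show that fewer than $L_1$ code words have $u>\beta/p$. Suppose that $L_1$ words do. For each $I$ there are at most $4/\tau$ heavy patterns. So the number of these words that are $I$-heavy is at most $4/\tau$ plus the number of pairs among them that agree on $I$. Taking expectations over $I$ gives

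$$8/\tau\le L_1\beta/p<4/\tau+L_1^2(3/4)^j\le4/\tau+1,$$

which is impossible. Thus $w\ge1-\beta$ on $C_v$ for all but at most $L_1$ indices.

For all but at most $L=L_0+L_1$ indices, the polynomial

$$\ell=\frac{w\cdot(Q\circ P_v)}{1-\beta}$$

is therefore nonnegative, is at least 1 on $N_v$, and satisfies

$$\mu(\ell)\le\frac{\eta+6\beta}{1-\beta}\le\eta+14\beta=\eta+\delta .$$

Its degree is at most $jp+d\deg Q=O(\log^2K)$. □
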